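# NEGATIVE DEPENDENCE AND THE VALUE OF A BERNOULLI BANDIT

Claude

*Autonomous unpublished manuscript*

A $k$-armed Bernoulli bandit with dependent arms is compared with the bandit whose arms are independent and have the same marginal priors. When $k=2$, the nonpositive covariance condition of Samaranayake makes the dependent bandit at least as valuable, for every nonincreasing discount sequence. For arbitrary $k$ and geometric discounting, the same conclusion holds under a negative regression condition, and an index strategy that ignores the dependence already achieves it. Neither pairwise covariance conditions nor negative association can replace the regression condition. Conversely, among discount sequences of horizon other than 3, the comparison holds for all $k$ exactly when the sequence is geometric from its second term on. In particular, it fails for every uniform horizon of length at least 4.

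*AMS subject classifications.* Primary 62L05; secondary 60E15.

*Key words and phrases.* Bernoulli bandits, negative dependence, Gittins index, comparison of values.

## 1. Introduction.

Samaranayake (1992) studied Bernoulli arms whose posterior covariances keep a fixed sign as data accumulate. For nonnegative covariances, that paper compares the values of stochastically ordered priors, extending Benzing, Hinderer and Kolonko (1984). For two arms with nonpositive covariances, it proves a stay-with-a-winner rule. We ask what the sign of the dependence does to the value when the marginal priors are held fixed. Are negatively dependent arms worth at least as much as independent ones?

Let $\theta=(\theta_1,\dots,\theta_k)$ be the Bernoulli parameters, $G$ their prior and $G^\perp$ the product of the marginals of $G$. Throughout, the discount sequence $\mathbf A=(\alpha_1,\alpha_2,\dots)$ is nonnegative, nonincreasing and summable. Its horizon is the number of its positive terms. Put $\gamma_t=\sum_{s\ge t}\alpha_s$ and $\mathbf A^{(1)}=(\alpha_2,\alpha_3,\dots)$. A strategy $\tau$ assigns an arm to each finite history. If it pulls arm $\tau_t$ at stage $t$, its worth is $W(G;\mathbf A;\tau)=E\sum_t\alpha_t\theta_{\tau_t}$. The value $V(G;\mathbf A)$ is the maximal worth. The question is whether negative dependence implies

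$$V(G;\mathbf A)\ge V(G^\perp;\mathbf A).\tag{1.1}$$

If $\theta$ were revealed before play, (1.1) would compare two expected maxima, as in the inequality of Slepian (1962). The closest sequential result known to us is that of Rinott and Samuel-Cahn (1987), who proved the analogue of (1.1) for optimal stopping; see also Müller and Rüschendorf (2001). There each variable is seen once, without noise and in a fixed order. In a bandit the parameters are learned gradually and an abandoned arm can be resumed. Comparisons of bandit values such as those of Berry and Fristedt (1985) and Yu (2011) keep the arms independent and change their marginals. We know of no earlier general result on (1.1).

Section 2 defines two forms of negative dependence. Section 3 proves (1.1) for two arms and every $\mathbf A$. Section 4 proves it for any number of arms when $\mathbf A$ is *quasi-geometric*, meaning that $\alpha_{t+2}=\alpha_2\beta^t$ for all $t\ge0$ and some $0\le\beta<1$. This class contains all geometric sequences and all sequences of horizon at most 2. Section 5 shows that two other natural dependence conditions do not suffice. Section 6 shows that, apart possibly from sequences of horizon 3, the result of Section 4 holds for no other discount sequence.

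## 2. Negatively dependent prior distributions.

The first definition is that of Samaranayake (1992), applied to every pair of distinct arms.

DEFINITION 2.1. The prior $G$ has *nonpositive covariances up to stage $m$* if $\operatorname{Cov}(\theta_i,\theta_j\mid h)\le0$ for all $i\ne j$ and every history $h$ of at most $m$ pulls that has positive probability. For $m=0$ this is a condition on the prior covariances. When $m=\infty$ the reference to the stage is omitted.

A success on arm $i$ changes the mean of $\theta_j$ by $\operatorname{Cov}(\theta_i,\theta_j)/E\theta_i$, and a failure changes it by $-\operatorname{Cov}(\theta_i,\theta_j)/E(1-\theta_i)$. So the condition says that a success never raises, and a failure never lowers, the mean of another arm.

DEFINITION 2.2. The prior $G$ has *negative* [*positive*] *orthant regression* if, for every $j$ and all numbers $t_i$, there is a nondecreasing [nonincreasing] function $r:[0,1]\to[0,1]$ with

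$$P(\theta_i\le t_i\text{ for all }i\ne j\mid\theta_j)=r(\theta_j).$$

Negative orthant regression is implied by the condition of Block, Savits and Shaked (1985) that the other coordinates be stochastically decreasing in $\theta_j$.

EXAMPLE 2.1. The following priors have negative orthant regression.

(a) Dirichlet priors. Given $\theta_j=x$, the other coordinates are $1-x$ times a vector whose law does not depend on $x$.

(b) Uniform random permutations of fixed values, including the prior of Feldman (1962). Raising $\theta_j$ from $a$ to $b$ replaces $b$ by $a$ among the other coordinates.

(c) Coordinatewise increasing transforms of a normal vector with nonpositive correlations. Raising one normal coordinate translates the conditional law of the others downward.

(d) Products of independent blocks, each having negative orthant regression.

For arms that are either good or bad, the first definition implies the second.

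PROPOSITION 2.1. *If each $\theta_i$ takes at most two values and $G$ has nonpositive covariances, then $G$ has negative orthant regression.*

PROOF. Suppose $B=\{\theta_i\le t_i\text{ for all }i\ne j\}$ has positive probability. Up to a null set, $B$ says that all arms in some set $I$ of nondegenerate arms take their lower values. The posterior after $n$ failures on each arm of $I$ converges to $G(\cdot\mid B)$ as $n\to\infty$. None of these failures lowers the mean of $\theta_j$, so $E(\theta_j\mid B)\ge E\theta_j$. Since $\theta_j$ takes at most two values, $P(B\mid\theta_j)$ is nondecreasing in $\theta_j$. □

The regression condition will be used only through the next lemma.

LEMMA 2.2. *Let $G$ have negative orthant regression and let $f_1,\dots,f_k:[0,1]\to[0,1]$ be nonincreasing.*

(a) *Suppose $\psi$ is bounded and measurable, $E\psi(\theta_j)=0$, and $(x-c)\psi(x)\ge0$ on $[0,1]$ for some $c\in[0,1]$. Then*

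$$E\Big[\psi(\theta_j)\prod_{i\ne j}f_i(\theta_i)\Big]\ge0.$$

(b) $E\prod_if_i(\theta_i)\le\prod_iEf_i(\theta_i)$.

*Both inequalities are reversed under positive orthant regression.*

PROOF. If $f_i(x)=1\{x\le t_i\}$, the expectation in (a) equals $E\{\psi(\theta_j)[r(\theta_j)-r(c)]\}$, whose integrand is nonnegative. Indicators $1\{x<t_i\}$ follow by passing to the limit. The general case follows from $f_i=\int_0^11\{f_i>u\}\,du$.

For (b), take $\psi=Ef_j(\theta_j)-f_j$ in (a). This separates the $j$th factor from the others. Replace $f_j$ by 1 and repeat. The positive case is the same with signs reversed. □

## 3. Comparison of values for two arms.

For a distribution $F$ on $[0,1]$, let $\sigma F$ and $\phi F$ be the posteriors after a success and a failure. Let $F^*$ be the random posterior after one pull. As in Berry and Fristedt (1985) and Samaranayake (1992), write $F\ge^mF'$ if

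$$E(\theta\mid\sigma^s\phi^fF)\ge E(\theta\mid\sigma^s\phi^fF')$$

whenever $s+f\le m$ and both sides are defined.

LEMMA 3.1. *Let $F\ge^mF'$ with $m\ge1$. Then $\sigma F\ge^{m-1}\phi F'$ when both are defined. Furthermore, $F^*$ and $F'^*$ can be coupled so that $F^*\ge^{m-1}F'^*$ almost surely.*

PROOF. A success does not lower the mean of the arm pulled, and a failure does not raise it. Hence, when $s+f\le m-1$ and the outer terms are defined,

$$E(\theta\mid\sigma^{s+1}\phi^fF)\ge E(\theta\mid\sigma^s\phi^fF)\ge E(\theta\mid\sigma^s\phi^fF')\ge E(\theta\mid\sigma^s\phi^{f+1}F').$$

This proves the first claim. The relations $\sigma F\ge^{m-1}\sigma F'$ and $\phi F\ge^{m-1}\phi F'$ are immediate. Since $F$ has the larger mean, the two pulls can be coupled so that a success under $F'$ implies a success under $F$. □

For independent arms with priors $F$ and $H$, put $U(F,H;\mathbf A)=V(F\times H;\mathbf A)$. Let $U^{(i)}$ be the maximal worth when arm $i$ is pulled first, and let $\Delta=U^{(1)}-U^{(2)}$. Then

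$$U^{(1)}(F,H;\mathbf A)=\alpha_1E(\theta\mid F)+EU(F^*,H;\mathbf A^{(1)}),\tag{3.1}$$

and similarly for $U^{(2)}$. Interchanging the first two pulls gives the recursion of Berry (1972) [see Berry and Fristedt (1985), Lemma 4.2.1]:

$$\begin{aligned}\Delta(F,H;\mathbf A)={}&(\alpha_1-\alpha_2)[E(\theta\mid F)-E(\theta\mid H)]\\&+E\Delta^+(F^*,H;\mathbf A^{(1)})-E\Delta^-(F,H^*;\mathbf A^{(1)}),\end{aligned}\tag{3.2}$$

where $\Delta^\pm=\max(0,\pm\Delta)$.

Parts (a) and (b) of the next lemma are known from Berry and Fristedt (1985). Part (c) says that two independent arms are substitutes. Its proof follows the argument of Topkis (1978) for optimization on a lattice.

LEMMA 3.2. *Let $\mathbf A$ have horizon $n$, $1\le n\le\infty$, and let $F\ge^{n-1}F'$ and $H\ge^{n-1}H'$. With $\mathbf A$ suppressed in the notation:*

(a) $U(F,H)\ge U(F',H)$.

(b) $\Delta(F',H)\le\Delta(F,H)\le\Delta(F,H')$.

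(c) $U(F,H)+U(F',H')\le U(F,H')+U(F',H)$.

PROOF. We use induction on finite $n$; the continuation terms vanish when $n=1$. Parts (a) and (b) follow by applying the coupling of Lemma 3.1 in (3.1), its analogue for arm 2, and (3.2).

The same coupling and the induction hypothesis show that $U^{(1)}$ and $U^{(2)}$ each satisfy (c). This proves (c) if one arm is optimal at both $(F,H)$ and $(F',H')$. Otherwise we may assume by symmetry that arm 1 is optimal at $(F,H)$ and arm 2 at $(F',H')$. Then

$$\begin{aligned}U(F,H)+U(F',H')&=U^{(1)}(F,H)+U^{(1)}(F',H')-\Delta(F',H')\\&\le U^{(1)}(F,H')+U^{(2)}(F',H)+\Delta(F',H)-\Delta(F',H').\end{aligned}$$

The last difference is nonpositive by (b), which proves (c).

Truncating $\mathbf A$ after $N$ terms changes every worth by at most $\gamma_{N+1}$. The case $n=\infty$ follows. □

THEOREM 3.3. *Let $k=2$ and let $\mathbf A$ have horizon $n$, $2\le n\le\infty$. If $G$ has nonpositive covariances up to stage $n-2$, then*

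$$V(G;\mathbf A)\ge V(G^\perp;\mathbf A).$$

*The bound is achieved by pulling, at each stage, an arm that is optimal for the product of the current posterior marginals.*

PROOF. Let $G^\perp=F\times H$. Assume without loss of generality that arm 1 is optimal for $(G^\perp;\mathbf A)$, and put $p=E\theta_1$. Let $G^*$ be the posterior of $G$ after one pull of arm 1. We show that

$$V(G^\perp;\mathbf A)\le\alpha_1p+EV\big((G^*)^\perp;\mathbf A^{(1)}\big).\tag{3.3}$$

This is an equality if $p$ is 0 or 1, so let $0<p<1$. Let $H_1$ and $H_0$ be the posterior marginals of $\theta_2$ after a success and a failure on arm 1. Then $H=pH_1+(1-p)H_0$. The covariance condition, applied to histories on arm 2 alone, gives $H_0\ge^{n-2}H_1$. Lemma 3.1 gives $\sigma F\ge^{n-2}\phi F$.

Write $U$ for the value with discount sequence $\mathbf A^{(1)}$. It is a maximum of functions linear in its second argument, so it is convex in that argument. Therefore

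$$\begin{aligned}&pU(\sigma F,H_1)+(1-p)U(\phi F,H_0)-pU(\sigma F,H)-(1-p)U(\phi F,H)\\&\quad\ge p(1-p)\big[U(\sigma F,H_1)+U(\phi F,H_0)-U(\sigma F,H_0)-U(\phi F,H_1)\big].\end{aligned}$$

The right side is nonnegative by Lemma 3.2(c). Together with (3.1), this proves (3.3).

Every posterior satisfies the covariance condition required for its remaining horizon, and (3.3) needs no condition at horizon 1. Iterating (3.3) for $N$ stages leaves a remainder of at most $\gamma_{N+1}$, which tends to zero. □

## 4. Comparison of values for any number of arms.

The preceding proof does not extend to three arms, because a pull of one arm can move two others in the same direction. We instead fix a strategy that ignores the dependence and reduce its worth to that of a single choice among $k$ noisy scores.

In this section $\mathbf A$ is quasi-geometric with ratio $\beta$. The Gittins index of an arm with prior $F$ is

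$$\Lambda(F)=\sup_T\frac{E\sum_{0\le r<T}\beta^r\theta}{E\sum_{0\le r<T}\beta^r},\tag{4.1}$$

where $T$, $1\le T\le\infty$, ranges over stopping times of that arm's observations. We use three standard facts about the discount sequence $(1,\beta,\beta^2,\dots)$ [Gittins and Jones (1974); Berry and Fristedt (1985), Chapters 5 and 6; Gittins, Glazebrook and Weber (2011), Chapter 2].

(G1) For independent arms, the optimal selections are exactly the arms of maximal current index.

(G2) The supremum in (4.1) is attained by stopping when the current index first falls below $\Lambda(F)$.

(G3) $\Lambda(F)$ is the least $\lambda$ for which $U(F,\delta_\lambda)=\lambda/(1-\beta)$.

By (G3) and Lemmas 3.1 and 3.2(a), $\Lambda(\sigma F)\ge\Lambda(\phi F)$. So the index after $r$ pulls is nondecreasing in the number $s$ of successes. If $F$ is concentrated on $\{0,1\}$, some posteriors are undefined. In that case we take the index after $r\ge1$ pulls to be $s/r$, which is correct for the possible outcomes and preserves monotonicity.

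DEFINITION 4.1. Let $i_0$ be an optimal first arm for $(G^\perp;\mathbf A)$. The *marginal index strategy* $\tau^\circ$ pulls $i_0$ at stage 1. Let $I_j(r)$ be the index of arm $j$ after stage 1 and $r$ further pulls of that arm, computed from its marginal prior and its own outcomes only. Put

$$C_j(r)=\min_{0\le u\le r}I_j(u).$$

From stage 2 on, $\tau^\circ$ pulls the arm with the largest current $C_j$, taking the smallest label in a tie.

The running minimum $C_j$ is the prevailing charge of Weber (1992). We regard each arm as having an infinite sequence of outcomes, so that $C_j(r)$ is defined for all $r$. Let $N_1,\dots,N_k$ be independent of each other and of everything else, with $P(N_j=r)=(1-\beta)\beta^r$ for $r\ge0$. Define the *score* of arm $j$ by

$$\Gamma_j=C_j(N_j),$$

and let $J$ be the smallest label with maximal score.

LEMMA 4.1. *The strategy $\tau^\circ$ is optimal for $(G^\perp;\mathbf A)$. Under every prior with the same marginals as $G$:*

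(a) *The worth of $\tau^\circ$ is $\alpha_1E\theta_{i_0}+\gamma_2E\theta_J$.*

(b) *Each $\Gamma_j$ takes countably many values, and $E[(\theta_j-c)1\{\Gamma_j=c\}]=0$ for every $c$.*

(c) *Given $\theta$, the scores are independent. The conditional law of $\Gamma_j$ depends only on $\theta_j$ and is stochastically nondecreasing in it.*

PROOF. At the start of stage 2, every arm has $I_j=C_j$. Afterwards $\tau^\circ$ leaves an arm only when its running minimum has just fallen, so that again $I_j=C_j$. Thus the selected arm $j$ satisfies $I_j\ge C_j\ge C_i=I_i$ for all $i\ne j$. Optimality follows from (G1) and the choice of $i_0$.

(a) Let $(j,r)$ denote the $(r+1)$st potential pull of arm $j$ after stage 1. Rank these pulls by decreasing $C_j(r)$, then by increasing $j$, then by increasing $r$. Each $C_j$ is nonincreasing, so $\tau^\circ$ always makes the highest ranked pull not yet made.

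Mark the potential pulls independently with probability $1-\beta$, and realize $N_j$ as the least $r$ for which $(j,r)$ is marked. The first marked pull that is made outranks all other marked pulls, so it is $(J,N_J)$. Given $\theta$ and all outcomes, it occurs at stage $t+2$ with probability $(1-\beta)\beta^t$. Hence

$$E\theta_J=(1-\beta)\sum_{t\ge0}\beta^tE\theta_{\tau^\circ_{t+2}},$$

which gives (a).

(b) There are countably many posteriors for each arm, and

$$E[(\theta_j-c)1\{\Gamma_j=c\}]=(1-\beta)E\sum_{r\ge0}\beta^r(\theta_j-c)1\{C_j(r)=c\}.$$

If the set $\{r:C_j(r)=c\}$ is nonempty, it is an interval. It begins at a stopping time at which $I_j=c$ and ends just before $I_j$ first falls below $c$. By (G2), the sum has conditional expectation zero given the outcomes of arm $j$ up to that stopping time. Only the marginal prior of arm $j$ enters this calculation.

(c) Generate the outcomes of arm $j$ by comparing independent uniform variables with $\theta_j$. Every $I_j(r)$, and hence $\Gamma_j$, is then nondecreasing in $\theta_j$. □

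For independent arms, (b) gives $E\theta_J=E\max_j\Gamma_j$, and so

$$V(G^\perp;\mathbf A)=\alpha_1E\theta_{i_0}+\gamma_2E_{G^\perp}\max_j\Gamma_j.\tag{4.2}$$

This is a form of the value formulas of Whittle (1980) and Weber (1992). Kleinberg, Waggoner and Weyl (2016) use a similar reduction for search problems. Dependence has two effects on (4.2). It changes the law of the largest score, and it biases that score as an estimate of $\theta_J$. The next theorem shows that the two effects have the same sign.

THEOREM 4.2. *Let $k$ be arbitrary and $\mathbf A$ quasi-geometric. If $G$ has negative orthant regression, then*

$$W(G;\mathbf A;\tau^\circ)\ \ge\ \alpha_1E\theta_{i_0}+\gamma_2E_G\max_j\Gamma_j\ \ge\ V(G^\perp;\mathbf A).\tag{4.3}$$

*In particular* (1.1) *holds. If $G$ has positive orthant regression, both inequalities in* (4.3) *are reversed.*

PROOF. Put $\psi_{j,c}(x)=(x-c)P(\Gamma_j=c\mid\theta_j=x)$. By Lemma 4.1(c),

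$$E_G(\theta_J-\Gamma_J)=\sum_j\sum_cE_G\Big[\psi_{j,c}(\theta_j)\prod_{i<j}P(\Gamma_i<c\mid\theta_i)\prod_{i>j}P(\Gamma_i\le c\mid\theta_i)\Big].$$

We have $(x-c)\psi_{j,c}(x)\ge0$, and $E\psi_{j,c}(\theta_j)=0$ by Lemma 4.1(b). The other factors are nonincreasing in their arguments. So every term is nonnegative by Lemma 2.2(a). With Lemma 4.1(a), this gives the first inequality.

By Lemma 2.2(b), for every $c$,

$$P_G\Big(\max_j\Gamma_j\le c\Big)=E_G\prod_jP(\Gamma_j\le c\mid\theta_j)\le\prod_jP(\Gamma_j\le c).$$

Integrating over $c$ and using (4.2) gives the second inequality. The positive case uses the reversed form of Lemma 2.2. □

Proposition 2.1 now yields a result under the pairwise condition alone.

COROLLARY 4.3. *If each $\theta_i$ takes at most two values, $G$ has nonpositive covariances and $\mathbf A$ is quasi-geometric, then* (4.3) *and* (1.1) *hold.*

Under positive dependence the reversed inequality concerns $\tau^\circ$ only. The value itself can move either way.

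EXAMPLE 4.1. Let $\mathbf A=(1,0.2,0,\dots)$. For $G=\frac12\delta_{(0,0)}+\frac12\delta_{(1,1)}$, the value is $0.6$, while $V(G^\perp;\mathbf A)=0.65$. For $G=\frac12\delta_{(0.45,0)}+\frac12\delta_{(0.65,1)}$, we have $V(G^\perp;\mathbf A)=0.66$. Under this $G$, starting with arm 1 and switching only after a success is worth $0.6625$.

## 5. Other forms of negative dependence.

This section shows that two natural substitutes for the regression condition are insufficient. The first example, and the construction in Section 6, use an envelope argument of the type given by Danskin (1966). Write $w_\tau(\theta)=W(\delta_\theta;\mathbf A;\tau)$.

LEMMA 5.1. *Let $D$ be a finite signed measure such that $\int w_\tau\,dD<0$ for every $\tau$ optimal for $(G_0;\mathbf A)$. Then*

$$V(G+\eta D;\mathbf A)<V(G;\mathbf A)$$

*whenever $G$ and $G+\eta D$ are priors, and both $\eta>0$ and the total variation distance from $G$ to $G_0$ are small enough.*

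PROOF. The set of strategies is compact in the product topology. Since $\gamma_N\to0$, the map $\tau\mapsto w_\tau$ is continuous in the supremum norm. So $K=\{\tau:\int w_\tau\,dD\ge0\}$ is compact, and on $K$ the worth under $G_0$ is bounded away from $V(G_0;\mathbf A)$. For small perturbations, a strategy $\tau$ optimal for $G+\eta D$ therefore lies outside $K$. Hence $V(G+\eta D;\mathbf A)<W(G;\mathbf A;\tau)\le V(G;\mathbf A)$. □

Two parameters are negatively quadrant dependent if

$$P(\theta_1\le s,\theta_2\le t)\le P(\theta_1\le s)P(\theta_2\le t)\quad\text{for all }s,t.$$

For two variables this is equivalent to negative association [Joag-Dev and Proschan (1983)]. It suffices for the comparison of expected maxima, but not for (1.1).

EXAMPLE 5.1. Let $\alpha_t=0.9^{t-1}$ and $G_0=F\times H$, where

$$F=\tfrac12\delta_{1/2}+\tfrac12\delta_1,\qquad H=\tfrac23\delta_0+\tfrac13\delta_{3/4}.$$

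Consider an arm on $\{0,3/4\}$ with mean $\pi$. Pulling it once, and continuing forever exactly if it succeeds, gives the ratio $31\pi/(4+36\pi)$ in (4.1). This ratio increases with $\pi$ and a failure lowers $\pi$, so continuing after an initial failure cannot improve it. It is therefore the index. Thus $\Lambda(H)=31/52$ and $\Lambda(\phi H)=31/84$. Arm 1 has index at least $3/4$ until it fails, and $1/2$ afterwards.

By (G1), every optimal strategy pulls arm 1 until it fails and then tries arm 2 once. It keeps arm 2 forever after a success and otherwise returns to arm 1 forever. Every finite history has positive probability under $G_0$, so this determines $w_\tau$. We get $w_\tau(1,y)=10$ for all $y$, and

$$w_\tau(\tfrac12,y)-w_\tau(\tfrac12,0)=Cy\big[1+9(y-\tfrac12)\big]$$

for a constant $C>0$. This is negative at $y=1/4$. So Lemma 5.1 applies to

$$D=\delta_{(1/2,1/4)}+\delta_{(1,0)}-\delta_{(1/2,0)}-\delta_{(1,1/4)}.$$

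Let $G_\zeta=F\times[(1-\zeta)H+\zeta\delta_{1/4}]$ and $G=G_\zeta+\eta D$, with $\zeta$ small and $0<\eta<\zeta/2$. Then $G^\perp=G_\zeta$, and $G$ is negatively quadrant dependent because $D$ gives nonpositive mass to every lower quadrant. Yet $V(G;\mathbf A)<V(G^\perp;\mathbf A)$.

The next example shows that Theorem 3.3 does not extend to three arms, and that Corollary 4.3 does not extend to three values per arm.

EXAMPLE 5.2. Let $0<b\le1/2$ and $x=1-b^3$. Give weight $b^r$ to each point of $\{x,1\}^3$ having exactly $r$ coordinates equal to 1, for $r=0,1,2$. Give weight $b^3$ to each of the nine points obtained by permuting $(0,x,1)$ or $(0,1,1)$. The total weight is $Z=(1+b)^3+8b^3$. Let $G$ be the normalized measure.

We first check that $G$ has nonpositive covariances. By symmetry it suffices to consider arms 1 and 2. After $s$ successes and $f$ failures on arm 3, the likelihoods of $\theta_3=0,x,1$ are

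$$\lambda=1\{s=0\},\qquad\mu=x^sb^{3f},\qquad\nu=1\{f=0\}.$$

Put $c=\mu+\nu b$. The posterior weights of $(\theta_1,\theta_2)$, indexed by $0,x,1$, form the symmetric matrix

$$M=\begin{pmatrix}0&\nu b^3&(\mu+\nu)b^3\\ \nu b^3&c&bc+\lambda b^3\\(\mu+\nu)b^3&bc+\lambda b^3&\mu b^2+\lambda b^3\end{pmatrix}.$$

Observations on arms 1 and 2 multiply its rows and columns by nonnegative numbers. The covariance is a nonnegative linear combination of the $2\times2$ minors, so it is enough to show that these are nonpositive. By symmetry and $M_{00}=0$, three minors need checking.

First, $M_{0x}M_{x1}\le M_{01}M_{xx}$. This is trivial if $\nu=0$. If $\nu=1$, then $c\ge b$, so $M_{x1}\le(b+b^2)c\le M_{xx}$, while $M_{0x}\le M_{01}$.

Second, $M_{0x}M_{11}\le M_{01}M_{1x}$, since $M_{0x}\le M_{01}$ and $M_{11}\le M_{1x}$.

Third, $M_{xx}M_{11}\le M_{x1}^2$. If $\lambda\le\nu$, this follows from $M_{11}\le b^2c$. Otherwise $\lambda=1$, $\nu=0$ and $c=\mu\le b^3$, so $M_{xx}M_{11}\le b^2c^2+b^6\le M_{x1}^2$.

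Now compare the expected maxima. We have $E_G(1-\max_i\theta_i)=b^3/Z$. Also

$$P(\theta_1<1)=\frac{(1+b)^2+5b^3}{Z},\qquad P(\theta_1=0)=\frac{3b^3}{Z}.$$

Therefore, as $b\to0$,

$$\begin{aligned}E_{G^\perp}\big(1-\max_i\theta_i\big)&=b^3P(\theta_1<1)^3+xP(\theta_1=0)^3\\&=\frac{b^3}{Z}\,\frac{[1+5b^3(1+b)^{-2}]^3}{[1+8b^3(1+b)^{-3}]^2}+O(b^9)=\frac{b^3}{Z}\big[1-b^3+O(b^4)\big].\end{aligned}$$

So $E_G\max_i\theta_i<E_{G^\perp}\max_i\theta_i$ for small $b$.

For any prior, $V/\gamma_1\to E\max_i\theta_i$ along geometric sequences with $\beta\to1$ and along uniform sequences with horizon tending to infinity. Indeed, $E\max_i\theta_i$ is an upper bound, and it is approached by sampling each arm a large fixed number of times and keeping the empirical best. Hence (1.1) fails for this $G$ whenever $\beta$ is close enough to 1 or the uniform horizon is long enough.

## 6. Characterization of the discount sequences.

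We now show that the restriction on $\mathbf A$ in Theorem 4.2 is needed, even for priors satisfying both definitions of Section 2. For $\alpha_t>0$, put $\rho_t=\alpha_t/\gamma_t$. The sequence is quasi-geometric exactly when $\rho_t$ is constant over those $t\ge2$ for which it is defined.

If $\rho_t$ varies, the best replacement for a failed arm can depend on the time of the failure. We arrange that arm 2 is the replacement after a late failure of arm 1, but not after an immediate one. Arm 2 is then more important when $\theta_1>0$ than when $\theta_1=0$, and negative dependence makes it worse in just that case.

LEMMA 6.1. *Suppose $\alpha_m>0$ and $\rho_m\ne\rho_2$ for some $m\ge4$. Then there is a finitely supported prior $G$ on four arms, having nonpositive covariances and negative orthant regression, for which $V(G;\mathbf A)<V(G^\perp;\mathbf A)$.*

PROOF. By *loss* we mean the expected discounted number of failures, which is $\gamma_1$ minus the worth. Choose $x<1$ close to 1 and $d>0$ small so that

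$$x^{m-1}\alpha_m>(1+d-x^2)\alpha_3.\tag{6.1}$$

Choose $\rho^*\ne\rho_3$ strictly between $\rho_2$ and $\rho_m$. For one choice of sign in $(u,v)=\pm(1,-\rho^*)$, the numbers $e_t=u\alpha_t+v\gamma_t$ satisfy

$$e_2>0>e_m,\qquad e_3\ne0.$$

Put $\chi=1\{e_3<0\}$.

Two small parameters are needed. For $\kappa>0$, let

$$g(\kappa)=\sup\{E\gamma_T:\ d\,E\alpha_T\le2\kappa E\gamma_T\},$$

where $T$ ranges over random variables in $\{1,2,\dots,\infty\}$ and $\alpha_\infty=\gamma_\infty=0$. If $\alpha_N>0$, any such $T$ satisfies

$$E\gamma_T\le\gamma_1E\alpha_T/\alpha_N+\gamma_{N+1}\le2\kappa\gamma_1^2/(d\alpha_N)+\gamma_{N+1}.$$

So $g(\kappa)\to0$ as $\kappa\to0$. Put $\varepsilon=\kappa[g(\kappa)+\kappa]^{1/2}$. Then

$$\varepsilon=o(\kappa),\qquad\kappa g(\kappa)=o(\varepsilon).\tag{6.2}$$

All estimates below are for $\kappa\to0$ and are uniform over the strategies considered.

Define a product prior $G_0$ as follows. With $a=(1-x)/2$, let

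$$P(\theta_1=0)=a\varepsilon,\qquad P(\theta_1=x)=\frac{\varepsilon x}{1-x},$$

and let $\theta_1=1$ otherwise. Arm 1 first fails on its $s$th pull with probability $\varepsilon h_s$, where $h_1=a+x$ and $h_s=x^s$ for $s\ge2$. Note that $1>h_1>h_2>\cdots$. For $j=2,3,4$, let $\theta_j=0$ with probability $p_j$ and $\theta_j=1-q_j$ otherwise, where

$$p_2=(d+\kappa u)\varepsilon,\quad q_2=(1+\kappa v)\varepsilon,\qquad p_3=p_4=d\varepsilon,\quad q_3=q_4=\varepsilon.$$

Steps 1 to 3 describe the strategies optimal for $G_0$.

*Step 1. Fix $t$ with $\alpha_t>0$. For small $\kappa$, arm 1 is the only optimal selection after a history consisting of $t-1$ successes on arm 1.*

Continuing with arm 1 until it fails, and then using arm 3 forever, has remaining loss

$$\varepsilon\sum_{s\ge t}\alpha_sh_s+O(\varepsilon^2).\tag{6.3}$$

Consider any continuation, and the arms it pulls as long as all outcomes are successes. Fix $s\ge t$. If stage $s$ is the $r$th pull of arm 1, then $r\le s$, and the first failure occurs there with probability $(1+o(1))\varepsilon h_r\ge(1-o(1))\varepsilon h_s$. If another arm is pulled, this probability is at least $(1-o(1))\varepsilon$. Sum over $s\le N$, let $\kappa\to0$, and then let $N\to\infty$. A continuation that does not start with arm 1 has loss at least

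$$\varepsilon\Big(\alpha_t+\sum_{s>t}\alpha_sh_s\Big)-o(\varepsilon).$$

This exceeds (6.3), since $h_t<1$.

*Step 2.* Call a history *settled on* $j\in\{2,3,4\}$ if arm 1 has failed, arm $j$ has succeeded, and the two remaining arms have had no success. Let $\tau$ be an optimal continuation from such a history, starting at stage $t$, and put

$$Y=\sum_{s\ge t}\alpha_s(1-\theta_{\tau_s}-q_j).$$

We claim that, given the history,

$$E|Y|=o(\varepsilon^2).\tag{6.4}$$

Let $T$ be the first stage from $t$ on at which one of the two remaining arms is pulled. Since $\theta_1\le x$ and $\theta_j=1-q_j$, the summands before $T$ are nonnegative. Every summand is at least $-\kappa\varepsilon\alpha_s$. Thus

$$Y+\kappa\varepsilon\gamma_T\ge\alpha_T(1-q_j)1\{\theta_{\tau_T}=0\}\ge0,$$

where the middle term is zero if $T=\infty$. When it is selected, the arm pulled at $T$ has parameter 0 with posterior probability at least $(d-\kappa)\varepsilon$. For small $\kappa$ it follows that

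$$EY\ge\tfrac12d\varepsilon E\alpha_T-\kappa\varepsilon E\gamma_T.$$

Using arm $j$ forever gives $Y=0$, so optimality implies $EY\le0$. Hence $E\gamma_T\le g(\kappa)$ and $E|Y|\le2EY^-\le2\kappa\varepsilon g(\kappa)$. Now (6.4) follows from (6.2).

*Step 3. Let $t\in\{2,3,m\}$. Suppose that before stage $t$ arm 1 has failed, no other arm has succeeded, and arm 2 and at least one of arms 3 and 4 are untried. For small $\kappa$, every optimal selection is an untried arm, and it is arm 2 exactly when $e_t<0$.*

Using an untried arm forever has loss $O(\varepsilon)$. Arm 1 would fail with probability at least $1-x$, and any other tried arm with probability at least $d/(1+d)$. So an untried arm $j$ is selected.

If it fails, another untried arm is available and the subsequent optimal loss is $O(\varepsilon)$. If it succeeds, the history is settled, and by (6.4) the subsequent optimal loss is $q_j\gamma_{t+1}+o(\varepsilon^2)$. The optimal loss when starting with $j$ is therefore

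$$p_j\alpha_t+q_j\gamma_t+O(\varepsilon^2).$$

The loss for arm 2 minus that for an untried arm 3 or 4 is $\kappa\varepsilon e_t+O(\varepsilon^2)$. By (6.2), this has the sign of $e_t$.

*Step 4.* Let $\tau$ be any strategy optimal for $G_0$, and let $Z_i=\{\theta_i=0\}$. For $y,z\in\{0,1\}$, let $\ell_{yz}$ be the loss of $\tau$ given $1_{Z_1}=y$ and $1_{Z_2}=z$. We show that, for small $\kappa$,

$$\ell_{01}-\ell_{00}>\ell_{11}-\ell_{10}.\tag{6.5}$$

The total loss is at most (6.3) with $t=1$, and the event $Z_1$ contributes at least $a\varepsilon\alpha_1$ to it. Hence

$$\ell_{00}\le\varepsilon\sum_{s\ge1}\alpha_sx^s+O(\varepsilon^2).$$

Given $Z_1^c\cap Z_2$, Step 1 shows that for each fixed $s$ with $\alpha_s>0$, arm 1 first fails at stage $s$ with probability at least $\varepsilon x^s$. By Step 3, a first failure at stage $m-1$ is followed by a pull of arm 2, which surely fails. If $\chi=1$, the same is true of a first failure at stage 2. Counting only these failures,

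$$\ell_{01}\ge\varepsilon\Big(\sum_{s\ge1}\alpha_sx^s+x^{m-1}\alpha_m+\chi x^2\alpha_3\Big)-o(\varepsilon).$$

Thus

$$\ell_{01}-\ell_{00}\ge\varepsilon\big(x^{m-1}\alpha_m+\chi x^2\alpha_3\big)-o(\varepsilon).\tag{6.6}$$

Given $Z_1$, arm 1 fails at stage 1. By Step 3, $\tau$ then pulls arm 3 or 4, say arm 3. The loss in these two stages does not depend on $Z_2$. Given $Z_1\cap Z_2^c$, the loss from stage 3 on is at least $(1-\kappa)\varepsilon\gamma_3$. Given $Z_1\cap Z_2$, we bound it from above in three cases.

(i) Arm 3 succeeds. The history is settled, and the posterior probability of $Z_1\cap Z_2$ is $ap_2/h_1$, which is of exact order $\varepsilon$. By (6.4), the loss from stage 3 on, given $Z_1\cap Z_2$, is at most $\varepsilon\gamma_3+o(\varepsilon)$.

(ii) Arm 3 fails and $\chi=1$. Arm 2 is pulled next and fails. The posterior probability of $Z_1\cap Z_2$ is now bounded away from zero. The remaining optimal loss is $O(\varepsilon)$, since arm 4 is untried. So the conditional loss from stage 3 on is $\alpha_3+O(\varepsilon)$.

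(iii) Arm 3 fails and $\chi=0$. Arm 4 is pulled next. With probability $1-O(\varepsilon)$ it succeeds, and the argument of (i) applies. So the conditional loss from stage 3 on is $O(\varepsilon)$.

Arm 3 fails with probability at most $(1+d)\varepsilon$. Therefore

$$\ell_{11}-\ell_{10}\le\chi(1+d)\varepsilon\alpha_3+o(\varepsilon).\tag{6.7}$$

Now (6.1), (6.6) and (6.7) give (6.5).

*Step 5.* Fix $\kappa$ so that (6.5) holds for every optimal $\tau$. Put $\xi_i=1_{Z_i}-P(Z_i)$, a nonincreasing function of $\theta_i$ with mean zero. Let $D$ have density $-\xi_1\xi_2$ with respect to $G_0$. For every optimal $\tau$,

$$\int w_\tau\,dD=\operatorname{Var}(\xi_1)\operatorname{Var}(\xi_2)\,(\ell_{11}-\ell_{10}-\ell_{01}+\ell_{00})<0.$$

For small $\eta>0$, the measure $G=G_0+\eta D$ is a prior with $G^\perp=G_0$. By Lemma 5.1, $V(G;\mathbf A)<V(G^\perp;\mathbf A)$.

It remains to check the dependence conditions. Only arms 1 and 2 are dependent under $G$. We have

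$$P_G(\theta_2\le t\mid\theta_1)=P(\theta_2\le t)-\eta\,\xi_1E[\xi_21\{\theta_2\le t\}].$$

The last expectation is nonnegative, so this is nondecreasing in $\theta_1$. The same holds with the arms interchanged, which gives negative orthant regression.

After any history $h$, let primes refer to the posterior of $G_0$. Direct expansion gives

$$\operatorname{Cov}_G(\theta_1,\theta_2\mid h)=-\eta\,\frac{\operatorname{Cov}'(\theta_1,\xi_1)\operatorname{Cov}'(\theta_2,\xi_2)}{(1-\eta E'\xi_1E'\xi_2)^2}.$$

Both covariances on the right are nonpositive, so $G$ has nonpositive covariances. □

We can now characterize the discount sequences for which negative dependence never lowers the value.

THEOREM 6.2. *Let $\mathbf A$ be a nonincreasing summable discount sequence whose horizon, finite or infinite, is not 3. The following statements are equivalent:*

(i) *$\mathbf A$ is quasi-geometric.*

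(ii) *$V(G;\mathbf A)\ge V(G^\perp;\mathbf A)$ for every $k$ and every prior $G$ having negative orthant regression.*

(iii) *The same inequality holds for every finitely supported prior on at most five arms having both negative orthant regression and nonpositive covariances.*

PROOF. Theorem 4.2 shows that (i) implies (ii), which clearly implies (iii). Suppose (i) fails. Then the horizon is at least 4. If Lemma 6.1 applies to $\mathbf A$, then (iii) fails.

Otherwise $\rho_t=\rho_2$ for every $t\ge4$ with $\alpha_t>0$. We have $\rho_2<1$, whereas $\rho_n=1$ at a finite horizon $n$. So the horizon is infinite. Since (i) fails, $\rho_3\ne\rho_2=\rho_5$. Hence Lemma 6.1 applies to $\mathbf A^{(1)}$ and gives a prior $G$ on four arms with $V(G;\mathbf A^{(1)})<V(G^\perp;\mathbf A^{(1)})$.

Add an independent fifth arm whose parameter is 0 with probability $\zeta$ and 1 otherwise. Both dependence conditions are preserved. Using this arm forever has loss $\zeta\gamma_1$. Starting with any other arm has loss at least $\alpha_1\min_{i\le4}E(1-\theta_i)>0$. So for small $\zeta>0$ the fifth arm is pulled first, whether the first four have prior $H=G$ or $H=G^\perp$. The value of the enlarged bandit is

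$$(1-\zeta)\gamma_1+\zeta V(H;\mathbf A^{(1)}).$$

This is strictly smaller for $H=G$, so (iii) fails. □

For the uniform discount sequence of horizon $n\ge4$, we have $\rho_n=1\ne\rho_2$. Theorem 3.3 and Lemma 6.1 give the following contrast.

COROLLARY 6.3. *Suppose the objective is the expected number of successes in $n\ge4$ pulls. With two arms, nonpositive covariances imply* (1.1). *With four arms,* (1.1) *can fail even when two arms have nonpositive covariances and negative orthant regression, and the other two are independent of them and of each other.*

REMARK. Theorem 6.2 does not classify the sequences of horizon exactly 3. We also do not claim that the numbers of arms in Lemma 6.1 and Theorem 6.2(iii) are the smallest possible.

## REFERENCES

BENZING, H., HINDERER, K. and KOLONKO, M. (1984). On the $k$-armed Bernoulli bandit: Monotonicity of the total reward under an arbitrary prior distribution. *Math. Operationsforsch. Statist. Ser. Optim.* **15** 583–595.

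BERRY, D. A. (1972). A Bernoulli two-armed bandit. *Ann. Math. Statist.* **43** 871–897.

BERRY, D. A. and FRISTEDT, B. (1985). *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall, London.

BLOCK, H. W., SAVITS, T. H. and SHAKED, M. (1985). A concept of negative dependence using stochastic ordering. *Statist. Probab. Lett.* **3** 81–86.

DANSKIN, J. M. (1966). The theory of max-min, with applications. *SIAM J. Appl. Math.* **14** 641–664.

FELDMAN, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33** 847–856.

GITTINS, J. C., GLAZEBROOK, K. D. and WEBER, R. R. (2011). *Multi-armed Bandit Allocation Indices*, 2nd ed. Wiley, Chichester.

GITTINS, J. C. and JONES, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (J. Gani et al., eds.) 241–266. North-Holland, Amsterdam.

JOAG-DEV, K. and PROSCHAN, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11** 286–295.

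KLEINBERG, R., WAGGONER, B. and WEYL, E. G. (2016). Descending price optimally coordinates search. In *Proc. 2016 ACM Conference on Economics and Computation* 23–24.

MÜLLER, A. and RÜSCHENDORF, L. (2001). On the optimal stopping values induced by general dependence structures. *J. Appl. Probab.* **38** 672–684.

RINOTT, Y. and SAMUEL-CAHN, E. (1987). Comparisons of optimal stopping values and prophet inequalities for negatively dependent random variables. *Ann. Statist.* **15** 1482–1490.

SAMARANAYAKE, K. (1992). Stay-with-a-winner rule for dependent Bernoulli bandits. *Ann. Statist.* **20** 2111–2123.

SLEPIAN, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41** 463–501.

TOPKIS, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* **26** 305–321.

WEBER, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **2** 1024–1033.

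WHITTLE, P. (1980). Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. Ser. B* **42** 143–149.

YU, Y. (2011). Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.
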